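# Ackermannian waiting times for Bayesian beliefs

Claude

*Autonomous unpublished manuscript*

With finitely many outcomes, Bayesian beliefs concentrate exponentially fast, on every sample path, on the distributions that $\varepsilon$-minimize the Kullback–Leibler divergence from the data (Fudenberg, Lanzani, and Strack (2023)). The constant in this bound depends on the prior's support. We ask what can be guaranteed without knowing the support. Among priors that are $\phi$ positive on a support containing the uniform distribution, the date of the last failure of concentration need not be bounded, but the date of the first success is. This waiting time is Ackermannian. For power functions $\phi(r)\le r/128$, it is at most polynomial in $1/\varepsilon$ with two outcomes, exponential in a power of $1/\varepsilon$ with three, and at exactly level $k-2$ of the Ackermann hierarchy with $k\ge4$. The lower bound comes from a prior with finite support and a single sample path, along which the posterior odds of the $\varepsilon$-minimizers are at most $e^{-\varepsilon t}$ at every date $t$ up to the bound.

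**Keywords.** Misspecified learning, Bayesian consistency, pathwise concentration, Dickson's lemma.

**JEL classification.** C11, D83.

## 1. Introduction

Many arguments in the theory of learning need a sample size after which a Bayesian's beliefs agree with her data, whatever those data are. Diaconis and Freedman (1990) provide one for priors that give every ball of radius $r$ probability at least $\phi(r)$, and it depends on the prior only through $\phi$. Fudenberg, Lanzani, and Strack (2023), henceforth FLS, impose this condition only on the prior's support $\Theta$. They show that after any $t$ observations, the posterior odds of the distributions that come within $\varepsilon$ of minimizing the Kullback–Leibler (KL) divergence are at least $Ce^{\alpha\varepsilon t}$, for any fixed $\alpha<1$. In general their constant $C$ comes from a compactness argument, and it depends on $\Theta$.

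This paper determines how far that dependence can be removed. We keep the assumptions of FLS and add that $\Theta$ contains the uniform distribution, so that the agent can always explain her data as noise. We call beliefs *concentrated* when the FLS inequality holds with $C=1$.

A three-point example shows that the last date at which concentration fails can be arbitrarily late. Nevertheless, Theorem 1 shows that there is a deadline, independent of $\Theta$, by which every such prior has had a date at which it is concentrated on all sample paths. The date can be replaced by a spell of any prescribed length.

Our main result, Theorem 2, shows that this deadline is enormous, even when $\phi(r)=r/128$ and the support is finite. With $k\ge3$ outcomes and small $\varepsilon$, we construct a prior and a single sample path along which the FLS inequality is reversed: the odds are *at most* $e^{-\varepsilon t}$ at every date up to $2^{A_{k-2}(n)}$. Here $A_j$ is the $j$th Ackermann function and $n=\lfloor\varepsilon^{-1/12}/(16k)\rfloor$. With five outcomes this date is a tower of $n+1$ twos. For any fixed $\varepsilon$, no primitive recursive function of $k$ bounds the wait.

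Theorem 3 shows that when $\phi$ is a power function and $k\ge4$, a fixed number of iterations of $A_{k-2}$ bounds the wait from above. So each additional outcome raises the waiting time by exactly one level of the hierarchy. In contrast, if the support is convex, a sample of order $\varepsilon^{-1}\log(k/\varepsilon)$ is always enough.

### 1.1 *Why the dependence on the support matters*

In models of misspecified learning, the support of the prior is the agent's theory of the world, and the analyst often does not know it. FLS suggest using their bound to study the medium run and the length of belief cycles. A conclusion of that kind that covers a whole class of theories needs a sample size that covers the class. Our results show that such a sample size exists in a limited sense, and that $\phi$ positivity cannot make it moderate.

The path we construct is deterministic, and its frequencies keep changing. Pathwise results are designed to cover such paths, since they are meant to apply to endogenous and time-varying data. We do not claim that the path is typical under i.i.d. sampling.

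### 1.2 *Related work*

FLS give an explicit constant when the positive probabilities used in $\Theta$ are bounded away from zero. Their counterexamples concern balls around the exact minimizers and infinite outcome spaces. We know of no earlier support-free deadline in their setting, or lower bound on one. Fudenberg, He, and Imhof (2017) study inference about rare events under full support. Shen and Wasserman (2001) and Kleijn and van der Vaart (2006) give rates in probability for a fixed data generating process. Takeuchi and Barron (2024) bound the regret of Bayes mixtures on individual sequences for a fixed smooth family.

We borrow several ideas. Lemma 1 is a version of Lemma 1 of FLS. Theorem 1 has the form of a metastability statement (Kohlenbach (2008), Tao (2008)). Its proof uses Dickson's (1913) lemma, whose Ackermannian character is well known (McAloon (1984), Figueira, Figueira, Schmitz, and Schnoebelen (2011)), and Lemma 3 adapts the decomposition in the latter paper. The counter routines in Lemma 2 follow those used for Petri nets by Hopcroft and Pansiot (1979) and Mayr and Meyer (1981). Our contribution is to show that Bayesian updating under a $\phi$ positive prior can be made to follow such a routine, and to find the exact level for each number of outcomes.

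## 2. Setup

The set of outcomes $Y$ has $k\ge2$ elements. The agent believes that outcomes are i.i.d., and has a prior $\mu_0$ on $\Delta(Y)$ with support $\Theta$. We call the elements of $\Theta$ *models*. After a data set $y^t=(y_1,\dots,y_t)$, her posterior is $\mu_t$ and the empirical distribution is $f_t$. We write $B_r(\cdot)$ for the ball of radius $r$ in total variation distance, and $\mathbf 1_z$ for the point mass at $z$.

The *loss* of $p$ at $f$ is
$$\ell(f,p)=-\sum_{z\in\operatorname{supp}f}f(z)\log p(z)\in[0,\infty],$$
so that $p$ gives the data likelihood $\exp(-t\ell(f_t,p))$. The loss differs from the KL divergence by a term that does not depend on $p$. The $\varepsilon$-minimizers of the divergence are therefore
$$M_\varepsilon(f)=\Big\{p\in\Theta:\ell(f,p)\le\min_{q\in\Theta}\ell(f,q)+\varepsilon\Big\}.$$

**Definition 1.** Let $\phi:(0,1]\to(0,1]$. The prior is *$\phi$ positive on $\Theta$* if $\mu_0(B_r(p))\ge\phi(r)$ for all $p\in\Theta$ and $r\in(0,1]$. The class $\mathcal C_k(\phi)$ consists of the priors that are $\phi$ positive on their support and whose support contains the uniform distribution.

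For priors in $\mathcal C_k(\phi)$, Bayes rule is always defined and the minimal loss is at most $\log k$. We fix $\alpha\in(0,1)$ throughout, take $\varepsilon\in(0,1)$, and put
$$\delta=(1-\alpha)\varepsilon/4,\qquad \phi_0(r)=r/128.$$

**Definition 2.** Beliefs are *$\varepsilon$-concentrated* after $y^t$ if
$$\frac{\mu_t(M_\varepsilon(f_t))}{1-\mu_t(M_\varepsilon(f_t))}\ge\exp(\alpha\varepsilon t).$$

Write $F^{(x)}$ for the $x$-fold iterate of $F$. The Ackermann functions on the positive integers are
$$A_1(x)=2x,\qquad A_{j+1}(x)=A_j^{(x)}(1).$$
Thus $A_2(x)=2^x$, and $A_3(x)$ is a tower of $x$ twos. The diagonal $A_x(x)$ eventually exceeds every primitive recursive function.

## 3. A deadline that does not depend on the support

Our starting point is the following result.

**Theorem A** (FLS, Theorem 1). *For every $\Theta$, $\phi$, $\alpha$, and $\varepsilon$, there is $C>0$ such that*
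$$\frac{\mu_t(M_\varepsilon(f_t))}{1-\mu_t(M_\varepsilon(f_t))}\ge C\exp(\alpha\varepsilon t)$$
*whenever $\mu_0$ has support $\Theta$ and is $\phi$ positive on it, and Bayes rule is defined after $y^t$.*

The next lemma isolates the reason beliefs concentrate: some model fits well without giving a very small probability to any observed outcome. All proofs are in the Appendix.

**Lemma 1.** *Let $\mu_0\in\mathcal C_k(\phi)$ and $\beta\in(0,1]$. Suppose some $p\in M_\delta(f_t)$ has $p(z)\ge\beta$ for all $z\in\operatorname{supp}f_t$. If $2\delta t\ge-\log\phi(\delta\beta/2)$, then beliefs are $\varepsilon$-concentrated after $y^t$.*

With a convex support, such a model is always available.

**Proposition 1.** *If $\mu_0\in\mathcal C_k(\phi)$ has convex support, beliefs are $\varepsilon$-concentrated after every data set whose length satisfies $2\delta t\ge-\log\phi(\delta^2/(4k))$.*

No statement of this form holds for general supports.

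**Example 1.** Let $Y=\{o,a\}$, where $o$ is an ordinary outcome and $a$ is an anomaly, and let $L$ be a large integer. A *hidden model* gives $a$ probability $e^{-3L}$ and has prior mass $e^{-3L}$. A *decoy* gives $a$ probability $e^{-4L}$ and has prior mass $1/2$. The uniform distribution has the remaining mass. The prior is in $\mathcal C_2(\phi_0)$, because a ball around the hidden model contains the decoy once its radius reaches $e^{-3L}$.

Suppose there is one anomaly in $t=10L$ observations. The three losses are approximately $0.3$, $0.4$, and $\log2$. For $\varepsilon<0.1$ and large $L$, the hidden model is the only $\varepsilon$-minimizer, and its posterior odds are at most $2e^{-2L}$. So concentration can fail arbitrarily late.

A variant shows why we need an assumption such as the presence of the uniform distribution. Delete that model, give its mass to the decoy, and let the decoy give $a$ probability $e^{-3L-1}$. Along the path $a,a,\dots$, the odds of the $\varepsilon$-minimizer are then below one at every date $t\le3L-1$. ♢

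Failures can occur late, but within $\mathcal C_k(\phi)$ they cannot keep occurring without long interruptions.

**Theorem 1.** *Fix $k$, $\phi$, $\varepsilon$, and a function $\psi$ from dates to dates with $\psi(s)\ge s$. There is $T$ such that every $\mu_0\in\mathcal C_k(\phi)$ has a date $s\le T$ for which beliefs are $\varepsilon$-concentrated after all data sets with length in $[s,\psi(s)]$.*

Theorem 1 implies that each prior in the class is concentrated on all paths at all large dates. Otherwise we could take $\psi(s)$ to be the first date $t\ge s$ at which concentration fails on some path. What it adds to Theorem A is that $T$ does not depend on $\Theta$.

## 4. The length of the wait

We measure the deadline in two ways.

**Definition 3.** The *path waiting time* $W_k(\varepsilon)$ is the supremum, over priors in $\mathcal C_k(\phi)$ and infinite sample paths, of the first date $t\ge1$ at which beliefs are $\varepsilon$-concentrated. The *uniform waiting time* $U_k(\varepsilon)$ is the supremum, over the same priors, of the first date $t\ge1$ at which beliefs are $\varepsilon$-concentrated on all paths.

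By Theorem 1, $W_k(\varepsilon)\le U_k(\varepsilon)<\infty$. We bound the smaller quantity from below and the larger one from above.

**Theorem 2.** *Let $d,n\ge1$ and $k\ge d+2$ be integers, and let $\varepsilon\in(0,1)$ satisfy*
$$\varepsilon\le\big(16n(d+2)\big)^{-12}\log k.$$
*There are a prior in $\mathcal C_k(\phi_0)$ with finite support and a sample path along which*
$$\frac{\mu_t(M_\varepsilon(f_t))}{1-\mu_t(M_\varepsilon(f_t))}\le\exp(-\varepsilon t)\qquad\text{for all }1\le t\le2^{A_d(n)}.$$

**Theorem 3.** *Let $\phi(r)=\kappa r^\gamma$ with $\kappa\in(0,1]$ and $\gamma\ge1$. For each $k$ there is an integer $R=R(k,\alpha,\kappa,\gamma)$ such that, for all $\varepsilon\in(0,1)$ and $E=\lceil1/\varepsilon\rceil$,*
$$U_k(\varepsilon)\le\begin{cases}E^R&\text{if }k=2,\\ 2^{E^R}&\text{if }k=3,\\ A_{k-2}^{(R)}(E)&\text{if }k\ge4.\end{cases}$$

### 4.1 *Proof sketch of Theorem 2*

The pair in Example 1 prevents concentration only while $t$ is at most of order $L/\varepsilon$. After that, the decoy is itself an $\varepsilon$-minimizer. We therefore use a sequence of pairs with geometrically increasing values of $L$. The data must discredit each pair before it expires, and must keep it discredited.

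The path contains one anomaly, and most other observations are ordinary. The remaining $d$ outcomes in use are *markers*, whose frequencies change from one phase to the next. Each pair is tuned to the frequencies of its own phase, and it fits badly whenever a marker that it treats as rare becomes much more frequent than it was then. So we need a long sequence of frequency vectors in which each one exceeds every sufficiently old one in some coordinate.

A marker can become frequent quickly, but it can become rare only slowly, by going unobserved. Its rarity thus behaves like a counter that rises by a bounded amount per phase, and nested loops on such counters run for an Ackermannian number of phases. The probability that a model gives to the ordinary outcome supplies one further counter.

To make the prior $\phi_0$ positive, we give each pair a *shadow*, a nearby model that rules out the anomaly. The shadows provide the prior mass that positivity requires, and the single anomaly eliminates all of them.

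### 4.2 *Proof sketch of Theorem 3*

Suppose concentration fails at a geometrically increasing sequence of dates, and choose a loss minimizer at each. By Lemma 1, an earlier minimizer cannot fit later data with the same support well. After rounding, the vectors $-\log p$ thus form a sequence of the kind that Dickson's lemma shows to be finite.

Two of the $k$ coordinates can be discarded. When $\phi$ is a power function, every failure requires an anomaly, which is an outcome seen a bounded number of times and given exponentially small probability. Its contribution to the loss of earlier minimizers is negligible. A second coordinate can be removed because probabilities sum to one. This leaves the $k-2$ coordinates that play the role of markers in Theorem 2.

### 4.3 *Implications of Theorems 2 and 3*

**Corollary 1.** *Let $\phi(r)=\kappa r^\gamma$ with $0<\kappa\le1/128$ and $\gamma\ge1$.*

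*(i) If $k\ge3$ and $n=\lfloor\varepsilon^{-1/12}/(16k)\rfloor\ge1$, then $W_k(\varepsilon)>2^{A_{k-2}(n)}$.*

*(ii) If $k\ge4$, then $W_k(\varepsilon)$ and $U_k(\varepsilon)$ are bounded by a fixed iterate of $A_{k-2}$ evaluated at $\lceil1/\varepsilon\rceil$, and by no fixed iterate of $A_{k-3}$.*

*(iii) For each fixed $\varepsilon\in(0,1)$, no primitive recursive function of $k$ bounds $W_k(\varepsilon)$.*

In Example 1, the decoy is very close to the hidden model in total variation. One might hope for a short wait if beliefs only had to concentrate *near* the $\varepsilon$-minimizers. Two more outcomes rule this out.

**Proposition 2.** *Let $d,n,k,\varepsilon$ be as in Theorem 2, and let $\tau=\lceil1/(3\varepsilon)\rceil$. There are a prior in $\mathcal C_{k+2}(\phi_0/2)$ with finite support and a sample path along which*
$$\mu_t\big(B_{1/4}(M_\varepsilon(f_t))\big)\le\varepsilon/100\qquad\text{for all }\tau\le t\le\tau2^{A_d(n)}.$$

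## 5. Conclusion

A prior that is $\phi$ positive on a support containing the uniform distribution must concentrate by a deadline that does not depend on the support, but that deadline can be Ackermannian in the number of outcomes. A finite-sample bound of moderate size must therefore use more information about the support. Convexity is enough, and so is the lower bound on positive probabilities used by FLS. The priors in Theorem 2 necessarily contain extremely small probabilities.

Our bounds identify the level of the waiting time, but not its growth within that level. With four outcomes, for example, it lies between a double exponential and a tower of fixed height. We have not optimized the exponent $12$, and Theorem 2 requires either a very small $\varepsilon$ or a very large $k$.

## Appendix

We repeatedly use the inequality $-\log(1-x)\le2x$ for $x\in[0,1/2]$.

### A.1 *Proofs of Lemma 1 and Proposition 1*

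**Proof of Lemma 1.** Every $q\in\Theta\cap B_{\delta\beta/2}(p)$ satisfies $q(z)\ge(1-\delta/2)p(z)$ on $\operatorname{supp}f_t$. Hence $\ell(f_t,q)\le\ell(f_t,p)+\delta$, and $\mu_0(M_{2\delta}(f_t))\ge\phi(\delta\beta/2)$. The likelihood of any model in $M_{2\delta}(f_t)$ is at least $e^{(\varepsilon-2\delta)t}$ times that of any model outside $M_\varepsilon(f_t)$. Since $\varepsilon-2\delta=\alpha\varepsilon+2\delta$, the posterior odds of $M_\varepsilon(f_t)$ are at least
$$\phi(\delta\beta/2)\,e^{2\delta t}e^{\alpha\varepsilon t}\ge e^{\alpha\varepsilon t}.\qquad\square$$

**Proof of Proposition 1.** Mix a loss minimizer with the uniform distribution, giving the latter weight $\delta/2$. The mixture is in $M_\delta(f_t)$ and gives each outcome probability at least $\beta=\delta/(2k)$. Apply Lemma 1. □

### A.2 *Proof of Theorem 1*

A *labeled vector* consists of a label and a vector of nonnegative integers. The label determines the vector's index set, and the size of that set is the label's *dimension*. A sequence of labeled vectors $w_0,w_1,\dots$ is *bad* if there are no $m<n$ such that $w_m$ and $w_n$ have the same label and $w_m\le w_n$ in every coordinate. Dickson's lemma says that if there are finitely many labels, every bad sequence is finite.

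Let $s_0=1$. Choose integers $s_{n+1}>\psi(s_n)$ such that
$$2\delta s_{n+1}\ge-\log\phi\big(\delta k^{-\psi(s_n)}/2\big).$$
These dates do not depend on the prior.

Fix $\mu_0\in\mathcal C_k(\phi)$. Suppose that for each $n<N$, concentration fails after some data set of length $t_n\in[s_n,\psi(s_n)]$. Let $f^n$ be its empirical distribution, let $S_n=\operatorname{supp}f^n$, and let $p_n$ minimize $\ell(f^n,\cdot)$ on $\Theta$. The likelihood of $p_n$ is at least $k^{-t_n}$, so $p_n(z)\ge k^{-\psi(s_n)}$ on $S_n$. Give the label $S_n$ to the vector
$$w_n=\big(\lfloor-\delta^{-1}\log p_n(z)\rfloor\big)_{z\in S_n}.$$

If $m<n$, $S_m=S_n$, and $w_m\le w_n$, then $p_m\in M_\delta(f^n)$. Since $t_n\ge s_{m+1}$, Lemma 1 with $\beta=k^{-\psi(s_m)}$ contradicts the failure at $t_n$. So the sequence is bad, and the entries of $w_n$ are at most $\delta^{-1}\psi(s_n)\log k$.

The bad sequences that satisfy these bounds form a finitely branching tree that does not depend on $\mu_0$. By Dickson's lemma it has no infinite branch, so by König's lemma their lengths are at most some $\bar N$. One of the intervals $[s_n,\psi(s_n)]$ with $n\le\bar N$ therefore contains no failure. Take $T=s_{\bar N}$. □

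### A.3 *A long schedule*

**Lemma 2.** *For all $d,n\ge1$, there is an integer $\bar h$ with $2\bar h+1\ge A_d(n)$, and there are vectors $u_h\in\mathbb Z_+^d$, nonincreasing integers $v_h\in\{1,\dots,2n\}$, and indices $i_h\in\{1,\min(2,d)\}$, for $0\le h\le\bar h$, with the following properties, where $u_{-1}=u_0$.*

*(a) For all $i$ and $h$, $u_0(i)\le1$ and $u_h(i)\le u_{h-1}(i)+2$.*

*(b) If $0\le g\le h-2$ and $v_g=v_h$, then some $i\ne i_g$ satisfies*
$$u_{g-1}(i)\ge u_g(i)>u_{h-1}(i)\ge u_h(i).$$

**Proof.** For $d=1$, take $\bar h=2n-1$, $u_h=0$, $v_h=2n-h$, and $i_h=1$.

For $d\ge2$, we construct a walk in $\mathbb Z_+^{d+1}$. Call coordinates $1$ and $2$ *buffers*, and coordinates $3,\dots,d+1$ *controls*. The walk uses two kinds of moves.

- A *sweep of length $x$* picks a buffer whose value is at least $x$ and takes $x$ steps. Each step lowers that buffer by $1$ and raises the other, *idle*, buffer by $2$. If the sweep *loads* a control, each step also raises that control by $2$. The sweep consists of the $x+1$ points visited.
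- A *drop* of a control is one step that lowers it by $1$.

The routine $\mathrm{Run}_1(x)$ is a sweep of length $x$ that loads nothing. For $2\le j\le d$, put $x_l=A_{j-1}^{(l)}(1)$, so that $x_0=1$. The routine $\mathrm{Run}_j(x)$ has rounds $l=0,\dots,x-1$, each with two segments. The first segment is a sweep of length $x_l$, which loads control $j$ if $j\ge3$. The second is $\mathrm{Run}_{j-1}(x_l)$. Between any two consecutive segments of the routine there is a drop of control $j+1$, for a total of $2x-1$ drops. The segments themselves change only coordinates $1,\dots,j$.

Clearly $\mathrm{Run}_1(x)$ is feasible if some buffer is at least $x$, and it ends with a buffer at least $A_1(x)$. For $j\ge2$, we claim that $\mathrm{Run}_j(x)$ is feasible if some buffer is positive and control $j+1$ is at least $2x$, and that it ends with a buffer at least $A_j(x)$. Suppose round $l$ starts with a buffer at least $x_l$, as round $0$ does. Its first segment leaves a buffer at least $2x_l$ and, if $j\ge3$, leaves control $j$ at least $2x_l$. By induction on $j$, its second segment is feasible and leaves a buffer at least $A_{j-1}(x_l)=x_{l+1}$. After $x$ rounds, some buffer is at least $A_{j-1}^{(x)}(1)=A_j(x)$, which proves the claim.

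Each routine alternates sweeps with single drops, and begins and ends with a sweep. So every point belongs to exactly one sweep. Moreover, *for any two sweeps, some control is constant on each and is strictly lower on the later one.* If the sweeps lie in different segments of $\mathrm{Run}_j(x)$, control $j+1$ has this property. If they lie in the same segment, the property follows by induction.

Now perform $\mathrm{Run}_d(n)$ from $(1,0,\dots,0,2n)$. Write its points as $(u_h,v_h)$, $0\le h\le\bar h$, and let $i_h$ be the idle buffer of the sweep that contains point $h$. The last coordinate falls from $2n$ to $1$ and never rises, and (a) holds. Since the final point has a buffer at least $A_d(n)$, (a) gives $2\bar h+1\ge A_d(n)$.

For (b), if points $g$ and $h-1$ are in the same sweep, let $i$ be the buffer that the sweep lowers. Otherwise, let $i$ be a control that separates their sweeps as above. This control is not coordinate $d+1$, because $v_g=v_{h-1}$. In both cases $i\ne i_g$ and $u_g(i)>u_{h-1}(i)$. The step into point $g$, if there is one, is a drop or belongs to the sweep of $g$. The step out of point $h-1$ is a drop or belongs to the sweep of $h-1$. Neither step raises coordinate $i$. □

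### A.4 *Proof of Theorem 2*

Take the schedule in Lemma 2. Let $\underline u_h$ and $\overline u_h$ be the coordinatewise minimum and maximum of $u_{h-1}$ and $u_h$. Name $d+2$ of the outcomes $o$, $a$, and the markers $1,\dots,d$. Define
$$b=16n(d+2),\qquad\theta=\frac{\log k}{b^2},\qquad\sigma=\frac{b\theta}4,\qquad\tau=\Big\lceil\frac1{3\varepsilon}\Big\rceil,$$
$$X=\tau\log k,\qquad L_h=\theta\tau b^{3h}.$$
We have $b\ge48$ and $\log k>1$, and the hypothesis says that $\varepsilon\le\theta b^{-10}$. So $L_0\ge\theta/(3\varepsilon)$ is at least $b^{10}/3$ and at least $1/(3b^2\varepsilon)$. Hence $e^{L_0}\ge L_0^2/2\ge b^8/(18\varepsilon)$. In summary,
$$\varepsilon\le\theta b^{-10},\qquad e^{-L_0}\le\varepsilon/100,\qquad X=b^2L_0\ge b^{12}/3.\tag{1}$$

**The path.** Let $s_0=0$, and let $s_h=\tau b^{3h+3}$ for $h\ge1$. For $0\le h\le\bar h$, *phase $h$* consists of the dates $s_h<t\le s_{h+1}$. The last phase ends at
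$$T=\tau b^{3\bar h+6}\ge\tau2^{A_d(n)}.$$
In phase $h$, set $y_t=i$ if $t+i$ is a multiple of the *period* $\tau b^{u_h(i)+2}$. No two markers receive the same date, because all periods are multiples of $b>d$. No marker appears before date $\tau b^2-d>\tau$. Set $y_\tau=a$, and set $y_t=o$ at all other dates.

**Claim 1.** *For every date $t$ in phase $h$ and every marker $i$,*
$$f_t(i)\le\frac2{\tau b^{\underline u_h(i)+2}},\qquad\text{and if }h\ge1,\qquad f_t(i)\ge\frac1{4\tau b^{\overline u_h(i)+2}}.$$

**Proof.** Let $\lambda_h$ be the reciprocal of the period of $i$ in phase $h$, and let $N(t)=tf_t(i)$, with $N(0)=0$. Since $u_h(i)\le2h+1$, the period divides both $s_h$ and $s_{h+1}$. For $t$ in phase $h$, it follows that
$$N(t)-N(s_h)=\lfloor(t-s_h+i)\lambda_h\rfloor.$$
This number is at least $(t-s_h)\lambda_h-1$. It is at most $2(t-s_h)\lambda_h$, because it vanishes when $t-s_h<i$. It equals $(t-s_h)\lambda_h$ at $t=s_{h+1}$.

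We next show that $\lambda_{h-1}/2\le N(s_h)/s_h\le2\lambda_{h-1}$ for $h\ge1$. At $h=1$ the ratio equals $\lambda_0$. The induction step follows from $\lambda_{h-1}\le b^2\lambda_h$ and
$$\frac{N(s_{h+1})}{s_{h+1}}=b^{-3}\frac{N(s_h)}{s_h}+(1-b^{-3})\lambda_h.$$

So in phase $0$ we have $N(t)\le2t\lambda_0$, and in phase $h\ge1$,
$$\tfrac12t\min\{\lambda_{h-1},\lambda_h\}-1\le N(t)\le2t\max\{\lambda_{h-1},\lambda_h\}.$$
For $h\ge1$ we also have $t\min\{\lambda_{h-1},\lambda_h\}\ge b^h\ge4$, and the claim follows. □

**The prior.** For $v\in\{1,\dots,2n\}$, $i\in\{1,\min(2,d)\}$, and $u\in\{0,\dots,2\bar h+1\}^d$, put $m_j=\exp(-Xb^{u(j)})$ and define the *shadow*
$$q(v,i,u)=\Big(1-\sum_{j=1}^dm_j\Big)\Big(e^{-v\sigma}\mathbf 1_o+(1-e^{-v\sigma})\mathbf 1_i\Big)+\sum_{j=1}^dm_j\mathbf 1_j.$$
By (1), $\sum_jm_j\le de^{-X}\le1/100$.

Let $\nu$ be the law of a shadow whose arguments are drawn independently as follows. The integer $v$ is the one for which $e^{-v\sigma}$ is nearest to a uniform draw from $[0,1]$. The index $i$ is uniform on its range. Each $u(j)$ is the minimum of $2\bar h+1$ and a variable that equals $l\ge0$ with probability $2^{-l-1}$.

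For $0\le h\le\bar h$, let $q_h=q(v_h,i_h,\underline u_h)$. *Pair $h$* consists of the hidden model and the decoy
$$p_h=(1-e^{-3L_h})q_h+e^{-3L_h}\mathbf 1_a,\qquad p_h'=(1-e^{-4L_h})q_h+e^{-4L_h}\mathbf 1_a.$$
All of these models give different positive probabilities to $a$. None is uniform, since each gives $o$ probability at least $0.9e^{-2n\sigma}\ge0.9k^{-1/96}>1/k$.

The prior puts the measure $\nu/8$ on the shadows, mass $1/16$ on the uniform distribution, mass $e^{-3L_h}$ on $p_h$, and mass $e^{-L_h}$ on $p_h'$. The pairs have total mass below $1/16$. Let $\bar p$ be the largest probability that any model listed so far gives to $o$. The remaining mass, which is at least $3/4$, goes to a *starter* that gives probability $e^{-2\varepsilon}\bar p$ to $o$ and the rest to marker $1$.

**Claim 2.** *This prior belongs to $\mathcal C_k(\phi_0)$.*

**Proof.** We first show that $\nu(B_r(q))\ge r/8$ for every shadow $q=q(v,i,u)$ and $r\in(0,1]$. Writing $m_j'$ for the weights associated with $u'$, we have
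$$\|q(v,i,u)-q(v',i,u')\|\le|e^{-v\sigma}-e^{-v'\sigma}|+\sum_j|m_j-m_j'|.$$
Let $l\ge0$ be the least integer with $d\exp(-Xb^l)<r/2$.

If $l=0$, the ball contains every $q(v',i,u')$ with $|e^{-v\sigma}-e^{-v'\sigma}|\le r/2$. This inequality holds whenever the uniform draw is within $r/4$ of $e^{-v\sigma}$, which has probability at least $r/4$. The index $i$ has probability at least $1/2$, so $\nu(B_r(q))\ge r/8$.

If $l\ge1$, the ball contains $q(v,i,u')$ with $u'(j)=\min\{u(j),l\}$. Adjacent points of the grid $\{e^{-v\sigma}\}$ are at least $\sigma e^{-2n\sigma}$ apart. So $v$ has probability at least $\sigma e^{-2n\sigma}/2\ge e^{-X/4}/(8b)$, and
$$\nu(B_r(q))\ge\frac{e^{-X/4}\,2^{-d(l+1)}}{16b}\ge\frac d4e^{-Xl}\ge\frac d4\exp(-Xb^{l-1})\ge\frac r8.$$
Here the second inequality uses $X\ge b^{12}/3$, the third uses $b^{l-1}\ge l$, and the fourth uses the minimality of $l$.

Thus balls around shadows have prior mass at least $r/64$. A member of pair $h$ that gives $a$ probability $\pi$ is at distance $\pi$ from $q_h$, and has prior mass at least $\pi$. If $r\le2\pi$, its own mass is at least $r/2$. If $r>2\pi$, its ball contains $B_{r/2}(q_h)$, which has mass at least $r/128$. Finally, the starter and the uniform distribution each have mass at least $1/16$. □

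**Dates before the anomaly.** For $1\le t<\tau$, only $o$ has been observed. The starter's loss exceeds the minimum by $2\varepsilon$, so it is not in $M_\varepsilon(f_t)$. The odds of $M_\varepsilon(f_t)$ are thus at most
$$\frac{\frac14\bar p^{\,t}}{\frac34e^{-2\varepsilon t}\bar p^{\,t}}=\frac{e^{2\varepsilon t}}3\le e^{-\varepsilon t},$$
because $3\varepsilon t<1<\log3$.

**Dates from the anomaly on.** Let $\tau\le t\le T$, and let $h$ be the phase of $t$. We first bound the loss of $p_h$.

- The anomaly contributes $3L_h/t\le3\theta$.
- The factors $1-e^{-3L_h}$ and $1-\sum_jm_j$ contribute at most $2(d+1)\varepsilon$ in total, by (1).
- Apart from these factors, $o$ contributes $f_t(o)v_h\sigma$, and each marker $j$ contributes at most $f_t(j)Xb^{\underline u_h(j)}\le2\theta$, by Claim 1.

Since $(2d+3)\varepsilon\le\theta$ and $(2d+4)\theta\le\sigma/2$,
$$\ell(f_t,p_h)+\varepsilon\le f_t(o)v_h\sigma+\sigma/2.\tag{2}$$
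A model whose loss exceeds the right side of (2) is not in $M_\varepsilon(f_t)$. This excludes the shadows and the starter, whose losses are infinite. It also excludes the uniform distribution, whose loss is $4b\sigma>(2n+1)\sigma$.

It excludes each member $p$ of a pair $g\le h-2$ as well. In this case $h\ge2$, so Claim 1 gives $f_t(o)\ge1-1/t-2d/b^2>1/2$. Note that $p(o)\le e^{-v_g\sigma}$ and $v_g\ge v_h$. If $v_g>v_h$, then
$$\ell(f_t,p)\ge f_t(o)(v_h+1)\sigma>f_t(o)v_h\sigma+\sigma/2.$$
If $v_g=v_h$, Lemma 2(b) gives a marker $i\ne i_g$ with $\underline u_g(i)\ge\overline u_h(i)+1$. Since $i\ne i_g$, we have $p(i)\le\exp(-Xb^{\underline u_g(i)})$. By Claim 1,
$$\ell(f_t,p)\ge f_t(o)v_h\sigma+\frac{Xb^{\underline u_g(i)}}{4\tau b^{\overline u_h(i)+2}}\ge f_t(o)v_h\sigma+\sigma.$$

It remains to compare the two members of each pair. For every $g$, the likelihood ratio of $p_g$ to $p_g'$ is
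$$e^{L_g}\left(\frac{1-e^{-3L_g}}{1-e^{-4L_g}}\right)^{t-1}\in\big[e^{L_g-2\varepsilon t},\,e^{L_g}\big].\tag{3}$$
Their prior ratio is $e^{-2L_g}$, so
$$\mu_t(\{p_g\})\le e^{-L_g}\mu_t(\{p_g'\}).\tag{4}$$
If $g\ge h-1$, then $t\le\tau b^{3h+6}$ and (1) give
$$L_g\ge\theta\tau b^{3h-3}\ge\theta b^{-9}t\ge b\varepsilon t.$$
By (3), the loss of $p_g'$ then exceeds that of $p_g$ by at least $(b-2)\varepsilon>\varepsilon$.

Hence $M_\varepsilon(f_t)\subseteq\{p_g:g\ge h-1\}$, and in particular it contains no decoy. Summing (4) over $g\ge h-1$ gives
$$\mu_t(M_\varepsilon(f_t))\le e^{-\varepsilon t}\sum_g\mu_t(\{p_g'\})\le e^{-\varepsilon t}\big(1-\mu_t(M_\varepsilon(f_t))\big).\qquad\square$$

### A.5 *The length of bad sequences*

We need a length bound in which both the number of low-dimensional labels and the growth rate of the entries may depend on a parameter.

**Lemma 3.** *For all integers $d\ge0$ and $c\ge1$, there is $R$ such that the following holds for every integer $Q\ge2$. Let $w_0,\dots,w_{N-1}$ be a bad sequence that uses at most $c$ labels of dimension $d$, at most $Q$ labels of lower dimension, and no others. Suppose the entries of $w_n$ are at most $Q(n+1)$. Then $N\le c$ if $d=0$, $N\le Q^R$ if $d=1$, and $N\le A_d^{(R)}(Q)$ if $d\ge2$.*

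**Proof.** A label of dimension zero can occur only once, which settles $d=0$. Let $d\ge1$.

A *cell* is a set of vectors with a common label, obtained by fixing some coordinates. Its dimension is the number of free coordinates. We read the sequence in order, and maintain a list of cells that covers all unread terms. Initially there is one cell per label, with all coordinates free.

To read $w_n$, choose a listed cell that contains it, say of dimension $j$. Any later term in this cell is strictly below $w_n$ in some free coordinate. We may therefore replace the cell by at most $jQ(n+1)$ cells of dimension $j-1$, or delete it if $j=0$. Call this a step of dimension $j$.

Let $\Psi$ be the number of terms read plus the number of listed cells, and let $K=1+dQ$. A step of dimension zero leaves $\Psi$ unchanged. Any step multiplies $\Psi$ by at most $K$, because $n+1\le\Psi$ just before $w_n$ is read.

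A *$j$-stretch* consists of at most one arbitrary step, followed by any number of steps of dimension at most $j$. Define the increasing functions
$$\Gamma_0(x)=Kx,\qquad\Gamma_j(x)=\Gamma_{j-1}^{(Kx+1)}(Kx).$$
We claim that a $j$-stretch that starts with $\Psi\le x$ ends with $\Psi\le\Gamma_j(x)$. This is clear for $j=0$. For $j\ge1$, we have $\Psi\le Kx$ after the arbitrary step, so there are at most $Kx$ cells of dimension $j$. The remaining steps create no such cells. They therefore split into at most $Kx+1$ consecutive $(j-1)$-stretches, and the claim follows by induction.

There are at most $c$ steps of dimension $d$, so the whole procedure splits into at most $c+1$ consecutive $(d-1)$-stretches. Hence
$$N\le\Gamma_{d-1}^{(c+1)}(c+K).\tag{5}$$
For $d=1$, this is at most a fixed power of $Q$.

For $d\ge2$, we show that for each $j\ge1$ there is $R_j$, independent of $K$, with $\Gamma_j(x)\le A_{j+1}^{(R_j)}(x)$ for all $x\ge K$. We use three elementary facts: $A_{j+1}(x)\ge2^x$; every polynomial is bounded by a fixed iterate of $2^x$; and $A_j^{(y)}(x)\le A_{j+1}(x+y)$, which holds because $x\le A_j^{(x)}(1)$. The case $j=1$ follows from $\Gamma_1(x)\le x^{x^2+3}$. For $j\ge2$, induction gives
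$$\Gamma_j(x)\le A_j^{(R_{j-1}(x^2+1))}(x^2)\le A_{j+1}\big((R_{j-1}+1)(x^2+1)\big),$$
which is at most a fixed iterate of $A_{j+1}$ at $x$. Substituting in (5) completes the proof. □

### A.6 *Proof of Theorem 3*

Let $\eta=\delta/(8k)$, and let $\rho$ be the least integer such that
$$\delta\rho\ge-\log\phi(\delta/2),\qquad\delta^2\rho\ge4\gamma k^2,\qquad\delta\rho>\gamma\log(1/\eta).\tag{6}$$
Then $\rho\ge2$, and $\rho$ is at most a fixed power of $E$. Here and below, "fixed" allows dependence on $k,\alpha,\kappa,\gamma$. Put $t_n=\rho^{n+1}$.

Let $\mu_0\in\mathcal C_k(\phi)$. Suppose that for each $n<N$, concentration fails after some data set of length $t_n$. Let $f^n$ be its empirical distribution, $S_n$ the support of $f^n$, and $p_n$ a loss minimizer. Write $x_n(z)=-\log p_n(z)$. The minimal loss is at most $\log k\le k$, so
$$\sum_{z\in S_n}f^n(z)x_n(z)\le k,\qquad x_n(z)\le kt_n\quad\text{for }z\in S_n.\tag{7}$$

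*Step 1: Earlier minimizers fit badly.* If $m<n$, then (6) gives
$$-\log\phi(\delta e^{-kt_m}/2)=-\log\phi(\delta/2)+\gamma kt_m\le2\delta t_n.$$
By Lemma 1 and (7),
$$m<n\text{ and }S_m=S_n\quad\Longrightarrow\quad\ell(f^n,p_m)>\ell(f^n,p_n)+\delta.\tag{8}$$

*Step 2: Each failure has an anomaly.* Let $a_n$ maximize $x_n$ on $S_n$. Since concentration fails, Lemma 1 applied to $p_n$ implies $2\delta t_n<-\log\phi(\delta/2)+\gamma x_n(a_n)$. By (6),
$$x_n(a_n)>\delta t_n/\gamma>\log(1/\eta).\tag{9}$$
So (7) gives $f^n(a_n)\le\gamma k/(\delta t_n)$. If $m<n$ and $a_m=a_n$, it follows that
$$f^n(a_n)x_m(a_n)\le\frac{\gamma k^2t_m}{\delta t_n}\le\frac\delta4.\tag{10}$$

*Step 3: Labels.* Let $z_n$ and $z_n'$ be the most likely and second most likely outcomes under $p_n$. If $x_n(z_n)\le\delta/4$, let $Z_n=\{z_n\}$. Otherwise let $Z_n=\{z_n,z_n'\}$, and note that in this case $p_n(z_n')\ge(1-e^{-\delta/4})/k\ge\eta$. In both cases $x_n\le\log(1/\eta)$ on $Z_n$, so $a_n\notin Z_n$ by (9).

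The label of term $n$ records $S_n$, $a_n$, $Z_n$, and the integers $\lfloor4x_n(z)/\delta\rfloor$ for $z\in Z_n$. Its vector is
$$w_n(z)=\big\lfloor\log_{1+\eta}(1+x_n(z))\big\rfloor,\qquad z\in S_n\setminus(Z_n\cup\{a_n\}).$$
There are at most $c=2^{k+1}k^2$ labels with $|Z_n|=1$, and they have dimension at most $k-2$. There are at most $2^kk^3\big(1+4\delta^{-1}\log(1/\eta)\big)^2$ labels with $|Z_n|=2$, and they have dimension at most $k-3$. The latter cannot occur when $k=2$. By (7),
$$w_n(z)\le(n+1)\frac{\log(2k\rho)}{\log(1+\eta)}.$$
So the hypotheses of Lemma 3 on labels and entries hold with $d=k-2$ and some $Q$ that is at most a fixed power of $E$.

*Step 4: The sequence is bad.* Suppose that $m<n$ have the same label and $w_m\le w_n$. Split
$$\ell(f^n,p_m)-\ell(f^n,p_n)=\sum_{z\in S_n}f^n(z)\big(x_m(z)-x_n(z)\big)$$
into three parts. The outcome $a_n$ contributes at most $\delta/4$, by (10). The outcomes in $Z_n\cap S_n$ contribute at most $\delta/4$, because the labels agree. Each remaining outcome satisfies $x_m(z)-x_n(z)\le\eta(1+x_n(z))$, so by (7) these outcomes contribute at most $\eta(1+k)\le\delta/4$. The total is at most $3\delta/4$, which contradicts (8).

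Lemma 3 now gives $N\le\bar N$, where $\bar N$ is $c$, $Q^R$, or $A_{k-2}^{(R)}(Q)$ according as $k=2$, $k=3$, or $k\ge4$. So at one of the dates $t_0,\dots,t_{\bar N}$ beliefs are concentrated on every path, and $U_k(\varepsilon)\le\rho^{\bar N+1}$. Since $\rho$ and $Q$ are at most fixed powers of $E\ge2$, the stated bounds follow after increasing $R$. □

### A.7 *Proofs of Corollary 1 and Proposition 2*

**Proof of Corollary 1.** Since $\phi\le\phi_0$, we have $\mathcal C_k(\phi_0)\subseteq\mathcal C_k(\phi)$. Part (i) is Theorem 2 with $d=k-2$.

The upper bound in (ii) is Theorem 3. For the other half, fix $R$ and let $n$ be as in (i). For small $\varepsilon$,
$$A_{k-2}(n)=A_{k-3}^{(R)}\big(A_{k-2}(n-R)\big)\ge A_{k-3}^{(R)}(2^{n-R})\ge A_{k-3}^{(R)}(\lceil1/\varepsilon\rceil).$$

For (iii), let $k(d)=3^{(16d(d+2))^{12}}$. Theorem 2 applies with $n=d$ and any $\varepsilon\in(0,1)$, so $W_{k(d)}(\varepsilon)>A_d(d)$. Since $k(d)$ is primitive recursive, a primitive recursive bound on $W_k(\varepsilon)$ would give one on $A_d(d)$, which is impossible. □

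**Proof of Proposition 2.** Start from the construction in Section A.4, and keep its path. Add two outcomes $+$ and $-$, and write $p^\pm=(p+\mathbf 1_\pm)/2$. Replace each hidden model by its $+$ version, and each decoy and the starter by their $-$ versions. Split the mass of each shadow equally between its two versions. Move the mass of the uniform distribution to the uniform distribution on $k+2$ outcomes. The maps $p\mapsto p^\pm$ do not increase distances, so the proof of Claim 2 shows that the new prior is $\phi_0/2$ positive on its support.

Let $\tau\le t\le T$. The loss of every model other than the uniform distribution has risen by $\log2$. The uniform distribution has loss
$$\log(k+2)\ge\log2+\tfrac12\log k>\log2+(2n+1)\sigma.$$
So, as before, $M_\varepsilon(f_t)$ contains only hidden models. Every distribution in $B_{1/4}(M_\varepsilon(f_t))$ therefore gives $+$ probability at least $1/4$. The shadows have posterior probability zero and $1/(k+2)<1/4$, so the only models in this set with positive posterior probability are hidden models. Inequality (4) still holds for every $g$. By (1), the hidden models have total posterior probability at most $e^{-L_0}\le\varepsilon/100$. □
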